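# On Exact Recovery of Two-Layer ReLU Neural Networks in the Teacher-Student Setting without Input Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when norm regularization makes an over-parameterized two-layer ReLU network identify the network that produced its labels. Known high-dimensional guarantees for several neurons rely on spherical or Gaussian inputs. We replace this symmetry by a local condition near the teacher's activation boundaries. The condition covers well-conditioned log-concave distributions, Gaussian smoothings of arbitrary distributions with bounded fourth moments, and, for delocalized teachers, the Boolean cube. The teacher may be non-orthogonal, overcomplete and of mixed sign. We prove exact and stable recovery at every student width, uniformly over teachers. The sample size is linear in the dimension, up to one logarithm for heavy tails. The main tool is a dual certificate built from line segments, which optimal transport supplies in the log-concave case. We also show that norm-dependent gradient descent recovers the teacher to any prescribed accuracy, without non-degeneracy assumptions.

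## 1 Introduction

A wide neural network can fit a finite sample in many ways, and regularization decides which fit is preferred. The teacher-student setting turns this into a precise question: if the labels come from a narrow network, does the regularized wide network find its neurons?

Akiyama & Suzuki (2021, Theorem 3.5) answered this question for inputs uniform on the sphere and a teacher with $m$ orthogonal neurons and positive output weights. Given $\mathrm{poly}(m,d)$ noiseless samples and a sufficiently small regularization parameter $\lambda$, they obtained a minimizer with $m$ neurons and squared parameter error $O(m\lambda^2)$. They also analyzed a gradient method that approaches this minimizer.

Later work has relaxed the assumptions on the teacher or isolated deterministic conditions for recovery. Zhou & Ge (2024) treated separated teachers of mixed sign under the Gaussian population loss. Wang et al. (2022) gave isometry conditions for exact recovery and verified them for random designs with linear, one-neuron or two-neuron planted models. Del Grande et al. (2026) proved sparsity for arbitrary data, but their uniqueness and stability theorems assume properties of the dual certificate. To our knowledge, a certificate for a general multi-neuron teacher in high dimension has been constructed only for rotation-invariant inputs. These constructions use closed-form kernels or Hermite expansions, which a general distribution does not provide.

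In this paper we construct the certificate without symmetry. Our contributions are as follows.

- We prove an error bound that holds simultaneously for all admissible teachers and all students (Theorem 3.4). It gives exact recovery by minimum-norm interpolation. It also gives stability for every $\lambda>0$, under arbitrary label errors and for approximate minimizers.
- We verify its hypothesis for log-concave, smoothed and bounded product distributions (Proposition 3.3). For every isotropic log-concave distribution, $d\cdot\mathrm{poly}(m/\Delta)$ samples suffice, where $\Delta$ measures the separation of the teacher. The dependence on $d$ is optimal.
- We show that the gradient method of Akiyama & Suzuki attains parameter error $O(\lambda)$ under these distributions (Corollary 4.2). For step size $\alpha$, the required width is $\alpha^{-O(d)}$, in place of their $\exp(\alpha^{-2})/\alpha$.

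One part of the earlier theorem does not extend. With the squared loss and $\lambda>0$, the minimizer can have more than $m$ neurons, even for an anisotropic Gaussian (Section 5). For that loss we therefore control the merged neurons and the mass lying away from the teacher.

### 1.1 Other Related Works

**BLASSO problem.** Dual certificates for total variation regularization were developed by de Castro & Gamboa (2012) and Duval & Peyré (2015). Deriving stability from the quadratic decay of a certificate is standard in that literature (Candès & Fernandez-Granda, 2013). Our decomposition of the residual into averaged neurons and a remainder follows Zhou, Ge & Jin (2021) and Zhou & Ge (2024).

**Detecting a neuron locally.** Finite differences along lines are used to extract ReLU networks from queries (Milli et al., 2019; Carlini et al., 2020). The link between second derivatives and the network norm appears in Savarese et al. (2019). Li et al. (2026) estimate the coefficient of a neuron on a ball that meets no other activation boundary. We adapt these ideas to random samples and to constants that do not depend on the dimension.

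**General input distributions.** Yehudai & Shamir (2020) learn a single neuron under weak distributional assumptions. Janzamin et al. (2015) and Gao et al. (2019) treat several neurons through score functions of the input density. The estimators studied here use no knowledge of the distribution.

### 1.2 Notations

Throughout, $d\ge2$, $\delta\in(0,1)$, $[m]=\{1,\dots,m\}$ and $\sigma(t)=t_+=\max\{t,0\}$. The finite signed measures on $\mathbb S^{d-1}$ form the space $\mathcal M$, with norm $\|\cdot\|_{\rm TV}$. We write $Pg=\int g\,dP$, and $P_n$ is the empirical distribution. The empirical norms are $\|g\|_{n,1}=P_n|g|$ and $\|g\|_n=(P_ng^2)^{1/2}$, and we use the latter for vectors in $\mathbb R^n$ as well. The letters $C,c$ denote positive absolute constants that may change between occurrences. A constant $C_B$ depends only on $B$.

## 2 Problem Settings

We observe $y_i=f^\circ(x_i)+\xi_i$ for $i\in[n]$, where the $x_i$ are i.i.d. from a distribution $P$ on $\mathbb R^d$. The errors $\xi_i$ are arbitrary and may depend on the inputs.

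**Teacher-Student Model.** The teacher and the student are
$$
f^\circ(x)=\sum_{j=1}^m r_j\sigma(\langle\theta_j,x\rangle),\qquad f(x;\Theta)=\sum_{l=1}^M a_l\sigma(\langle w_l,x\rangle),
$$
where $\theta_j\in\mathbb S^{d-1}$, $r_j\ne0$ and $M\ge m$. Put $s_j=\mathrm{sgn}(r_j)$. Biases are modeled by a constant input coordinate and are regularized with the other weights.

**Sparse Regularized Empirical Risk.** The training objective is
$$
F(\Theta)=\tfrac12\|f(\cdot;\Theta)-y\|_n^2+\lambda\sum_l|a_l|\|w_l\|.
$$
For $\nu\in\mathcal M$, let $f_\nu(x)=\int\sigma(\langle\theta,x\rangle)\,d\nu(\theta)$ and
$$
J(\nu)=\tfrac12\|f_\nu-y\|_n^2+\lambda\|\nu\|_{\rm TV}.
$$
The teacher corresponds to $\nu^\circ=\sum_jr_j\delta_{\theta_j}$. The student corresponds to $\nu_\Theta=\sum_la_l\|w_l\|\delta_{w_l/\|w_l\|}$, and $J(\nu_\Theta)\le F(\Theta)$.

**Parameter Error.** For $\theta\in\mathbb S^{d-1}$, let $\bar\theta$ be the nearest of the points $\pm\theta_1,\dots,\pm\theta_m$, with ties broken in a fixed order. Let $N_j^\pm=\{\theta:\bar\theta=\pm\theta_j\}$ and $N^-=\bigcup_jN_j^-$. Set $s(\theta)=s_j$ on $N_j^+\cup N_j^-$. With $\varsigma=d\nu/d|\nu|\in\{\pm1\}$, define
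$$
\hat w_j=\int_{N_j^+}\theta\,d\nu,\qquad D(\nu)=\int\|\varsigma(\theta)\theta-s(\theta)\bar\theta\|^2\,d|\nu|,
$$
$$
\mathrm{Err}(\nu)=\sum_{j=1}^m\|\hat w_j-r_j\theta_j\|+D(\nu)+|\nu|(N^-).
$$
The vector $\hat w_j$ merges the student neurons assigned to $\theta_j$. The term $D$ charges angular spread and wrong output signs, and $|\nu|(N^-)$ charges reversed neurons. In particular, $\mathrm{Err}(\nu)=0$ implies $\nu=\nu^\circ$.

## 3 Global Minima in the Teacher-Student Setting

**Assumption 3.1.** For some $\Delta\in(0,1]$:

1. $\|\theta_j\pm\theta_k\|\ge\Delta$ for all $j\ne k$ and both signs.
2. There is a unit vector $v$ with $s_j\langle v,\theta_j\rangle\ge\Delta$ for all $j$.

Orthonormal teachers satisfy this with $\Delta=m^{-1/2}$. Every linearly independent teacher satisfies it for some $\Delta$, and $m>d$ is also allowed. The second condition, for some $\Delta>0$, is necessary for recovery (Section 5).

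### 3.1 Input Distributions

We require that $P$ carry a sufficiently spread family of segments crossing each hyperplane $\theta_j^\perp$.

**Definition 3.2 (Probes).** Let $L,K\ge1$ and $\varepsilon\ge0$. A teacher has *$(L,K,\varepsilon)$-probes in $P$* if, for each $j$, there are jointly distributed $Z,V,X\in\mathbb R^d$ and $T\in\mathbb R$ with the following properties.

- **(P1)** $\langle\theta_j,Z\rangle=0$ and $\langle\theta_j,V\rangle=1$. The variable $T$ is independent of $(Z,V)$ and uniform on $[-\tau,\tau]$ for some $\tau\in[1/L,1]$.
- **(P2)** The law of $X$ is at most $KP$, and $\|\langle u,X-Z-TV\rangle\|_{L^2}\le\varepsilon$ for all unit $u$.
- **(P3)** For all unit $u$, the $L^4$ norms of $\langle u,Z\rangle$, $\langle u,V\rangle$ and $\langle u,X\rangle$ are at most $L$.
- **(P4)** For all unit $u\perp\theta_j$ and all $t>0$,
$$\mathbb E|\langle u,Z\rangle|\ge1/L,\qquad [u]\cdot\Pr(|\langle u,Z\rangle|\le t)\le L(t+\varepsilon).$$

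Here $[u]=1$. If $V=\theta_j$ for every $j$, one may instead use the smaller weight $[u]=\max_k|\langle u,\theta_k\rangle|$.

The tolerance $\varepsilon$ and the smaller weight accommodate discrete inputs. Probes survive mixing: if $P\ge pP_0$, then probes in $P_0$ are probes in $P$ with $K$ replaced by $K/p$.

**Proposition 3.3.** Let $\kappa\ge3$ and $B\ge1$.

**(a) Log-concave inputs.** Let $P$ be log-concave, possibly supported on an affine hyperplane, with $\kappa^{-2}I\preceq\mathbb E[xx^\top]\preceq\kappa^2I$. Suppose that each $\langle\theta_j,x\rangle$ is positive with probability at least $1/\kappa$ and negative with probability at least $1/\kappa$. Then there are $(\kappa^C,\kappa^C,0)$-probes.

**(b) Smoothed inputs.** Let $x=x_0+\tau G$, where $\tau\in[1/\kappa,1]$ and $G\sim N(0,I)$ is independent of $x_0$. Suppose that $\|\langle u,x_0\rangle\|_{L^4}\le\kappa$ for all unit $u$, and that $\Pr(|\langle\theta_j,x_0\rangle|\le\tau)\ge1/\kappa$ for all $j$. Then there are $(\kappa^C,\kappa^C,0)$-probes.

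**(c) Product inputs.** Let $x$ have independent coordinates of mean zero and variance one, bounded by $B$. If $\max_j\|\theta_j\|_\infty\le\mu\le1/(5B^2)$, then there are $(C_B,C_B,C_B\mu^{1/4})$-probes.

Part (a) includes $x=(\tilde x,1)$ with $\tilde x$ isotropic and log-concave, and hence networks with biases. If $P$ is centered, the sign condition in (a) holds for every teacher by Grünbaum's (1960) bound of $1/e$.

### 3.2 Main Result 1: Exact and Stable Recovery

**Theorem 3.4.** There is an absolute constant $C$ with the following property. Set
$$
A=(2mLK/\Delta)^C,\qquad\varepsilon_0=(2mL/\Delta)^{-C}.
$$
Suppose that $\|\langle u,x\rangle\|_{L^4(P)}\le L$ for all unit $u$, and that
$$
n\ge A\,d\log(2d)\log(e/\delta).
$$
Then, with probability at least $1-\delta$,
$$
\frac1A\,\mathrm{Err}(\nu)\le\|\nu\|_{\rm TV}-\|\nu^\circ\|_{\rm TV}+A\,\|f_\nu-f^\circ\|_{n,1}. \tag{1}
$$
This holds simultaneously for all $\nu\in\mathcal M$ and all width-$m$ teachers that satisfy Assumption 3.1 and have $(L,K,\varepsilon_0)$-probes in $P$. If also $\mathbb E\exp(|\langle u,x\rangle|/L)\le2$ for all unit $u$, the factor $\log(2d)$ can be omitted.

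The proof is in Appendix A. The constant $A$ depends on neither $d$ nor the amplitudes $r_j$. Proposition 3.3 gives the following sample sizes, each to be multiplied by $\log(e/\delta)$.

| Inputs | Sufficient sample size |
|---|---|
| Log-concave | $(m\kappa/\Delta)^C\,d$ |
| Smoothed | $(m\kappa/\Delta)^C\,d\log(2d)$ |
| Product, with $\mu\le(2m/\Delta)^{-C_B}$ | $(2m/\Delta)^{C_B}\,d$ |

**Corollary 3.5.** Suppose that (1) holds for all $\nu$.

1. If $\xi=0$, then $\nu^\circ$ is the unique interpolant of least total variation. It is also the unique minimizer of $\|f_\nu-y\|_n+\lambda\|\nu\|_{\rm TV}$ for every $0<\lambda\le1/A$.
2. For every $\xi$ and $\lambda>0$, every $\nu$ with $J(\nu)\le J(\nu^\circ)+\lambda^2$ satisfies
$$\mathrm{Err}(\nu)\le2A^3\big(\lambda+\|\xi\|_n^2/\lambda\big).\tag{2}$$
This includes $\nu_\Theta$ for every global minimizer $\Theta$ of $F$, at every width $M\ge m$.

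**Remark 3.6.** The setting of Akiyama & Suzuki (2021) is included. Multiply uniform points of $\mathbb S^{d-1}$ by independent radii to make them uniform in the ball of radius $\sqrt{d+2}$. That distribution is isotropic and log-concave. By homogeneity, (1) holds for the original points with the last $A$ replaced by $A\sqrt{d+2}$.

To compare the errors, put $\hat r_j=s_j\|\hat w_j\|$ and $\hat\theta_j=\hat w_j/\hat r_j$. For $\xi=0$, (2) bounds both $\sum_j|\hat r_j-r_j|^2$ and $\sum_jr_j^2\|\hat\theta_j-\theta_j\|^2$ by $O(\lambda^2)$. This is their rate in $\lambda$. We have not optimized the polynomial dependence on $m$.

If no bound on $n$ is sought, only the support of $P$ matters.

**Proposition 3.7.** Let $P$ be any distribution, and let $\Omega$ be the interior of the closure of $\{tx:t>0,\ x\in\operatorname{supp}P\}$. Suppose that $\xi=0$, that Assumption 3.1 holds, and that each $\theta_j^\perp$ meets $\Omega$. Then almost surely, for all large $n$, $\nu^\circ$ is the unique interpolant of least total variation.

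**Proof Strategy: A Certificate from Segments.** Along a segment $t\mapsto Z+tV$, a neuron is affine unless its hyperplane cuts the segment. An averaged second derivative over short segments crossing $\theta_j^\perp$ therefore responds to neurons near $\pm\theta_j$ and hardly at all to the others. We adjust this test so that its gradient at $\theta_j$ is radial. The curvature of the sphere then gives the quadratic decay required of a certificate.

The test uses no points very close to the teacher's hyperplanes. Away from these hyperplanes, the nonlinear part of the residual is of second order in the angular error. Sampling errors are consequently proportional to the parameter error and can be absorbed, which is why recovery is exact.

Parallel segments would lose powers of $d$. For example, a translate of the solid cube by $t$ along its diagonal overlaps it in a fraction at most $e^{-ct\sqrt d}$. For log-concave inputs we instead join two parallel sections of $P$ by optimal transport.

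## 4 Global Convergence of Gradient Method

### 4.1 Norm-Dependent Gradient Descent

We use Algorithm 1 of Akiyama & Suzuki (2021) unchanged. The width $M$ is even. Half of the $a_l$ start at $2/M$ and half at $-2/M$, and the $w_l$ start independent and uniform on $\mathbb S^{d-1}$. With $e_i=f(x_i;\Theta)-y_i$ and $\alpha_l=\alpha|a_l|\|w_l\|/(a_l^2+\|w_l\|^2)$, the simultaneous updates are
$$
a_l\leftarrow a_l-\alpha_l\Big[\frac1n\sum_ie_i\sigma(\langle w_l,x_i\rangle)+\lambda\,\mathrm{sgn}(a_l)\|w_l\|\Big],
$$
$$
w_l\leftarrow w_l-\alpha_l\Big[\frac{a_l}n\sum_ie_ix_i\mathbf 1\{\langle w_l,x_i\rangle\ge0\}+\lambda|a_l|\frac{w_l}{\|w_l\|}\Big].
$$
We write $\Theta_k$ for the $k$-th iterate.

### 4.2 Main Result 2: Recovery by Gradient Method

**Theorem 4.1.** Fix any data set and $\lambda\in(0,1]$. Let
$$
Q\ge\max\big\{d,\ 1/\lambda,\ \|y\|_n,\ \|P_n[xx^\top]\|_{\rm op}^{1/2}\big\}.
$$
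There is an absolute constant $C$ such that the following holds. If $0<\alpha\le Q^{-C}$ and $M\ge(5/\alpha)^{d+2}\log(e/\delta)$, then with probability at least $1-\delta$ over the initialization,
$$
\min_{k\le\alpha^{-2}}F(\Theta_k)\le\inf_\nu J(\nu)+\lambda^2 .
$$

The proof is in Appendix B. It follows the mirror-descent view of the exploration phase due to Chizat (2022), which Akiyama & Suzuki also use. The additional observation is that nearby neurons grow at nearly the same rate. A bound on the total mass then keeps every individual mass small.

Theorem 4.8 of Akiyama & Suzuki (2021) requires $M\ge C_M\exp(\alpha^{-2})/\alpha$, a step size that shrinks with $n$, and assumptions of uniqueness, non-degeneracy and bounded loss. None of these is needed here. On the other hand, we do not prove their final linear rate, and our width is still exponential in $d$.

**Near Exact Recovery by Gradient Descent.** Theorem 4.1 supplies the hypothesis of Corollary 3.5(2).

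**Corollary 4.2.** Under the assumptions of Theorems 3.4 and 4.1, with probability at least $1-2\delta$, the iterate with the least objective among $k\le\alpha^{-2}$ satisfies (2). For noiseless labels its parameter error is at most $2A^3\lambda$.

## 5 Examples

The following examples mark the limits of the results.

**The half-space condition is necessary.** Suppose that the first condition of Assumption 3.1 holds and the second fails for every $\Delta>0$. Then $\sum_jt_js_j\theta_j=0$ for some $t_j\ge0$, not all zero, which we scale so that $t_j\le|r_j|$. Since $\sigma(t)-\sigma(-t)=t$, the measure $\nu^\circ+\sum_jt_js_j(\delta_{-\theta_j}-\delta_{\theta_j})$ has the same function and norm as $\nu^\circ$.

**Linear dependence on the dimension is necessary.** Let $P$ be isotropic and log-concave, and take a teacher satisfying Assumption 3.1 with strict inequalities. Uniform exact recovery makes the continuous map from parameters to labels injective on an open subset of $\mathbb R^{md}$. Invariance of domain then gives $n\ge md$.

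**Delocalization cannot be dropped on the cube.** On $\{\pm1\}^d$, the teacher $2\sigma(x^{(1)})-2\sigma(x^{(2)})$ has norm $4$. It coincides with $\sigma(x^{(1)}-x^{(2)})-\sigma(x^{(2)}-x^{(1)})$, which has norm $2\sqrt2$.

**The squared loss can create extra neurons.** Let $x\sim N(0,\mathrm{diag}(1,16))$, $f^\circ(x)=\sigma(x^{(1)})$ and $\xi=0$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis. We claim that almost surely, for each large $n$, no minimizer of $J$ is a single atom once $\lambda$ is small enough.

By the Borel–Cantelli lemma, (1) holds for all large $n$. Suppose that $r\delta_\theta$ is a minimizer along a sequence $\lambda\to0$. By (2), $r>0$ and $w=r\theta\to\mathbf e_1$, so $w$ eventually has the teacher's activation pattern. Put $\Sigma=P_n[xx^\top\mathbf 1\{x^{(1)}>0\}]$. Stationarity in $w$ gives $\Sigma(\mathbf e_1-w)=\lambda\theta$.

Adding a small atom at $\mathbf e_2$ cannot lower $J$, so $P_n[(f^\circ-f_{r\delta_\theta})\sigma(x^{(2)})]\le\lambda$. Dividing by $\lambda$ and letting $\lambda\to0$ gives
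$$
\big\langle\Sigma^{-1}\mathbf e_1,\ P_n[x\,\mathbf 1\{x^{(1)}>0\}\,\sigma(x^{(2)})]\big\rangle\le1 .
$$
As $n\to\infty$, the left side tends to $2\,\mathbb E\sigma(x^{(1)})\,\mathbb E\sigma(x^{(2)})=4/\pi>1$. This proves the claim.

## 6 Conclusion

Exact recovery of a ReLU teacher by norm regularization does not depend on rotation invariance. It suffices that the inputs cross each activation boundary along a spread family of segments. The same condition gives stability and recovery by gradient descent. The sharp dependence on $m$ and $\Delta$ for general inputs remains open, as does a width polynomial in $d$ for the gradient method under such inputs.

## Appendix A. Proof of Theorem 3.4 and Related Topics

### A.1 Preliminaries

In A.1–A.4, $a\lesssim b$ means $a\le(2mL/\Delta)^Cb$. We choose three scales $\gamma,\rho,h$ in this order, each of the form $(2mL/\Delta)^{-C}$. Implied constants do not depend on a scale until it has been fixed. We assume that $\varepsilon$ is at most each of the three scales.

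For $\nu\in\mathcal M$, put $g=f_\nu-f^\circ$ and $\mathrm{gap}=\|\nu\|_{\rm TV}-\|\nu^\circ\|_{\rm TV}$. Define
$$
U_0=\int_{N^-}\theta\,d\nu,\qquad U_j=\hat w_j-r_j\theta_j-\int_{N_j^-}\theta\,d\nu,\qquad \mathcal N=D+\sum_{j=0}^m\|U_j\|,
$$
$$
S=\{x:\min_j|\langle\theta_j,x\rangle|\ge h\},\qquad S'=\{x:\min_j|\langle\theta_j,x\rangle|\ge h/2\}.
$$
We first prove a population statement. It needs no moment assumption on $P$.

**Proposition A.1.** There are $h$, $\varepsilon_0$ and $A_0$, depending only on $m,L,\Delta$ and with $1/h,\,1/\varepsilon_0,\,A_0\lesssim1$, such that the following holds. If a teacher satisfies Assumption 3.1 and has $(L,K,\varepsilon_0)$-probes in $P$, then for all $\nu$,
$$
\mathrm{Err}(\nu)\le A_0\mathcal N,\qquad\mathcal N/A_0\le\mathrm{gap}+A_0K\,P[|g|\mathbf 1_{S'}].
$$

We use the following fact repeatedly. If unit vectors satisfy $\|\theta\pm\theta'\|\ge b$ for both signs, then $|\langle\theta,\theta'\rangle|\le1-b^2/2$. The component of $\theta$ orthogonal to $\theta'$ then has norm at least $b/2$.

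**Avoiding the other hyperplanes.** Consider probe $j$ and an index $k\ne j$. Let $u$ be the normalized component of $\theta_k$ orthogonal to $\theta_j$. Then $[u]\ge\Delta/2$ for either weight, so (P4) gives $\Pr(|\langle\theta_k,Z\rangle|\le\gamma)\lesssim\gamma$. By (P3), also $\Pr(|\langle\theta_k,V\rangle|>1/\gamma)\le L\gamma$. Fix $\gamma$ so that the event
$$
|\langle\theta_k,Z\rangle|\ge\gamma\quad\text{and}\quad|\langle\theta_k,V\rangle|\le1/\gamma\qquad\text{for all }k\ne j
$$
fails with probability at most $1/(4L^4)$.

From now on, each probe is conditioned on this event. Property (P1) is unchanged, and the upper bounds in (P2)–(P4) at most double. Cauchy–Schwarz gives $\mathbb E|\langle u,Z\rangle|\ge1/(2L)$ for unit $u\perp\theta_j$. We will take $h\le\min\{\gamma^2/8,1/(2L)\}$, so that
$$
|\langle\theta_k,Z+tV\rangle|\ge\gamma/2\ge h\qquad(k\ne j,\ |t|\le2h).\tag{3}
$$
Write $Y_j=Z+TV$ for the segment point of probe $j$.

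### A.2 Construction of the Dual Certificate

Fix $j$ and a unit vector $e$. The set $\{\mathbb E[\omega(Z)Z]:|\omega|\le1\}$ is compact and convex in $\theta_j^\perp$, with support function $u\mapsto\mathbb E|\langle u,Z\rangle|$. It therefore contains the ball of radius $1/(2L)$ in $\theta_j^\perp$.

The vector $e-\langle\theta_j,e\rangle\mathbb EV$ lies in $\theta_j^\perp$ and has norm at most $1+2L$. Hence there is $\omega=\omega(Z)$ with $|\omega|\lesssim1$ such that
$$
W=\langle\theta_j,e\rangle V+\omega Z\qquad\text{satisfies}\qquad\mathbb EW=e .
$$
Moreover, $\|\langle u,W\rangle\|_{L^4}\lesssim1$ for unit $u$. When $V=\theta_j=e$, we take $\omega=0$.

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$
\chi(t)=(\langle\theta_j,e\rangle-\omega t)\,\psi(t/h),\qquad\Lambda_{j,e}\phi=\mathbb E\int\phi(Z+tV)\,\chi''(t)\,dt .
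$$

**Lemma A.2.** For all $U\in\mathbb R^d$, $k\in[m]$ and $\theta\in\mathbb S^{d-1}$,
$$
|\Lambda_{j,e}\phi|\lesssim h^{-2}\,\mathbb E[|\phi(Y_j)|\mathbf 1_S(Y_j)],\tag{4}
$$
$$
\Lambda_{j,e}\big[\langle U,\cdot\rangle\mathbf 1\{\langle\theta_k,\cdot\rangle>0\}\big]=\langle U,e\rangle\mathbf 1\{k=j\},\qquad\Lambda_{j,e}\langle U,\cdot\rangle=0,\tag{5}
$$
$$
\Lambda_{j,e}\,\sigma(\langle\theta,\cdot\rangle)=\mathbb E\Big[\mathrm{sgn}(\langle\theta,V\rangle)\,\langle\theta,W\rangle\,\psi\Big(\frac{\langle\theta,Z\rangle}{h\langle\theta,V\rangle}\Big)\Big].\tag{6}
$$
The integrand in (6) is taken to be zero when $\langle\theta,V\rangle=0$.

*Proof.* The function $\chi''$ is supported on $h\le|t|\le2h$ and satisfies $|\chi''|\lesssim h^{-2}$. For such $t$, (3) gives $Z+tV\in S$, and the density of $T$ is at least $1/2$. This proves (4).

Integration by parts gives
$$
\int(p+qt)\chi''\,dt=0,\qquad\int_0^\infty(p+qt)\chi''\,dt=\langle\theta_j,e\rangle q+\omega p .
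$$
For $k\ne j$, the indicator in (5) is constant on $|t|\le2h$ by (3). For $k=j$, it equals $\mathbf 1\{t>0\}$. Taking $p=\langle U,Z\rangle$ and $q=\langle U,V\rangle$ proves (5). Finally, $\int\sigma(p+qt)\chi''\,dt=|q|\chi(-p/q)$ for $q\ne0$, which gives (6). ∎

Set $\eta_j(\theta)=\Lambda_{j,\theta_j}\sigma(\langle\theta,\cdot\rangle)$ and $\eta=\sum_js_j\eta_j$. These functions are even by (6).

**Lemma A.3.** The scales $\rho$ and $h$ can be chosen so that $\eta(\theta_j)=s_j$ for all $j$ and
$$
1-\varsigma\,\eta(\theta)\ge\frac{\rho^2}{16}\|\varsigma\theta-s(\theta)\bar\theta\|^2\qquad(\theta\in\mathbb S^{d-1},\ \varsigma=\pm1).\tag{7}
$$

*Proof.* The values at $\theta_j$ follow from (5). By evenness, it suffices to bound $\eta$ at points $\theta=\theta_j+z$ for which $\theta_j$ is a nearest point among the $\pm\theta_k$.

*Near region.* For probe $j$, we have $\langle\theta,V\rangle=1+\langle z,V\rangle$ and $\langle\theta,W\rangle=1+\langle z,W\rangle$. Both are positive outside an event $\mathcal B$ of probability $\lesssim\|z\|^4$. Outside $\mathcal B$, the integrand in (6) lies between $0$ and $\langle\theta,W\rangle$.

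Hölder's inequality gives $b:=\mathbb E[|\langle\theta,W\rangle|\mathbf 1_{\mathcal B}]\lesssim\|z\|^3$. Since $\mathbb E\langle\theta,W\rangle=\langle\theta,\theta_j\rangle=1-\|z\|^2/2$, we obtain
$$
-b\le\eta_j(\theta)\le1-\|z\|^2/2+2b .
$$

For probe $k\ne j$, the integrand vanishes unless $\langle\theta,Z+tV\rangle=0$ for some $|t|\le2h$. By (3), this forces $|\langle z,Z\rangle|+|\langle z,V\rangle|\ge\gamma/2$, an event of probability $\lesssim\|z\|^4$. Hence $|\eta_k(\theta)|\lesssim\|z\|^3$.

None of these constants depends on $h$. We can therefore fix $\rho\le1$ such that
$$
-\tfrac12\le s_j\eta(\theta)\le1-\|z\|^2/4\qquad\text{when }\|z\|\le\rho.\tag{8}
$$

*Far region.* Let $\|z\|>\rho$. For each $k$, the component of $\theta$ orthogonal to $\theta_k$ has norm in $[\rho/2,1]$. Let $u_k$ be its direction.

Suppose first that (P4) holds with $[u]=1$. For probe $k$,
$$
\Pr\big(|\langle\theta,Z\rangle|\le2h|\langle\theta,V\rangle|\big)\le\Pr\Big(|\langle u_k,Z\rangle|\le\frac{2\sqrt h}\rho\Big)+\Pr\Big(|\langle\theta,V\rangle|\ge\frac1{2\sqrt h}\Big)\lesssim\sqrt h .
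$$
By (6) and Cauchy–Schwarz, $|\eta(\theta)|\lesssim h^{1/4}$.

Suppose next that $V=W=\theta_k$ for every probe $k$, and that (P4) holds with the smaller weight. Put $c_k=|\langle\theta,\theta_k\rangle|$, so that $c_k\le c_j$. Formula (6) gives $0\le\eta_j(\theta)\le c_j\le1-\rho^2/2$. For $k\ne j$,
$$
[u_k]\ge|\langle u_k,\theta_j\rangle|\ge c_j-c_k(1-\Delta^2/2)\ge c_k\Delta^2/2 .
$$
Therefore $0\le\eta_k(\theta)\le c_k\Pr(|\langle u_k,Z\rangle|\le4h/\rho)\lesssim h$.

Fix $h$ small enough that, in both cases, $|\eta(\theta)|\le1-\rho^2/4$ in the far region. Together with (8) and $\|\varsigma\theta-s(\theta)\bar\theta\|^2\le4$, this gives (7). ∎

### A.3 Proof of Proposition A.1

Let $\mathcal I=\sum_j\mathbb E[|g(Y_j)|\mathbf 1_S(Y_j)]$.

**Step 1: the spread.** Integrate (7) against $|\nu|$ and use $\int\eta\,d\nu^\circ=\|\nu^\circ\|_{\rm TV}$. By Fubini's theorem and (4),
$$
\frac{\rho^2}{16}D\le\mathrm{gap}-\sum_js_j\Lambda_{j,\theta_j}g\le\mathrm{gap}+A_1\mathcal I,\qquad A_1\lesssim1.\tag{9}
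$$

**Step 2: the averaged neurons.** Put $z=\theta-\bar\theta$. Since $\bar\theta$ is a nearest point, $\int\|z\|^2d|\nu|\le D$. Define
$$
R_\theta(x)=\sigma(\langle\theta,x\rangle)-\langle\theta,x\rangle\mathbf 1\{\langle\bar\theta,x\rangle>0\}.
$$
This equals $\sigma(-\langle\theta,x\rangle)$ if $\langle\bar\theta,x\rangle>0$, and $\sigma(\langle\theta,x\rangle)$ otherwise. Hence, for $x\in S'$,
$$
0\le R_\theta(x)\le(|\langle z,x\rangle|-h/2)_+\le\langle z,x\rangle^2/h.\tag{10}
$$
On $S'$ we also have the identity
$$
g=\ell+\int R_\theta\,d\nu(\theta),\qquad\ell(x)=\langle U_0,x\rangle+\sum_{j=1}^m\langle U_j,x\rangle\mathbf 1\{\langle\theta_j,x\rangle>0\}.\tag{11}
$$
Consequently, $\mathbb E[|\ell(Y_j)|\mathbf 1_S(Y_j)]\lesssim\mathcal I+D$.

By (5), $\Lambda_{j,e}\ell=\langle U_j,e\rangle$ for every unit $e$. Thus (4) gives $\|U_j\|\lesssim\mathcal I+D$ for $j\ge1$. For $U_0$, apply $\Lambda_{1,e}$ to $\langle U_0,x\rangle\mathbf 1\{\langle\theta_1,x\rangle>0\}$. Its absolute value is at most $|\ell(x)|+\sum_{j\ge1}|\langle U_j,x\rangle|$, so $\|U_0\|\lesssim\mathcal I+D$ as well.

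We have shown that $\mathcal N\lesssim D+\mathcal I$. Adding $\mathcal I$ to both sides of (9) now yields
$$
\mathcal N/A_2\le\mathrm{gap}+A_2\mathcal I,\qquad A_2\lesssim1.\tag{12}
$$

**Step 3: passing from segments to $P$.** Fix a probe and write $Y=Y_j$. Let $\mathcal G$ be the event that $|\langle\theta_k,X-Y\rangle|\le h/2$ for all $k$. Then $\Pr(\mathcal G^c)\lesssim\varepsilon^2$. By (10), (11) and (P3), $\|g(Y)\mathbf 1_S(Y)\|_{L^2}\lesssim\mathcal N$. The event $\mathcal G^c$ therefore contributes $\lesssim\varepsilon\mathcal N$ to $\mathcal I$.

On $\mathcal G\cap\{Y\in S\}$, the point $X$ lies in $S'$ and on the same side of every teacher hyperplane as $Y$. On this event,
$$
|\ell(X)-\ell(Y)|\le\sum_{k=0}^m|\langle U_k,X-Y\rangle|,
$$
$$
|R_\theta(X)-R_\theta(Y)|\le|\langle\theta,X-Y\rangle|\,\mathbf 1\big\{\max(|\langle z,X\rangle|,|\langle z,Y\rangle|)\ge h/2\big\}.
$$
The first right side has expectation $\lesssim\varepsilon\mathcal N$. The second has expectation $\lesssim\varepsilon\|z\|^2$, by Cauchy–Schwarz and the fourth moment bounds. Integrating over $|\nu|$ and using (P2), we get
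$$
\mathcal I\le2mK\,P[|g|\mathbf 1_{S'}]+A_3\varepsilon\mathcal N,\qquad A_3\lesssim1 .
$$
If $\varepsilon\le1/(2A_2^2A_3)$, the last term is absorbed in (12). This proves the second inequality of the proposition.

**Step 4: reversed neurons.** For $\theta\in N_j^-$, put $b=\|\varsigma(\theta)\theta+s_j\theta_j\|$. Assumption 3.1 gives
$$
-\varsigma(\theta)\langle v,\theta\rangle\ge\Delta-b\ge\frac\Delta2-\frac{b^2}{2\Delta}.
$$
Integration over $N^-$ yields $\|U_0\|\ge\frac\Delta2|\nu|(N^-)-\frac D{2\Delta}$, so $|\nu|(N^-)\lesssim\mathcal N$. Finally, $\|\hat w_j-r_j\theta_j\|\le\|U_j\|+|\nu|(N^-)$. Hence $\mathrm{Err}(\nu)\lesssim\mathcal N$. ∎

### A.4 Proofs of Theorem 3.4 and Its Consequences

*Proof of Theorem 3.4.* The scale $h$ is the same for all teachers under consideration. Let $\mathcal A$ consist of the functions
$$
1+\langle u,x\rangle^2,\qquad\sigma(\langle u,x\rangle)\mathbf 1_{S'},\qquad\sigma(\langle u,x\rangle)\mathbf 1\{\langle\theta_j,x\rangle>0\}\mathbf 1_{S'},\qquad\frac{hR_\theta(x)}{\|\theta-\bar\theta\|^2}\mathbf 1_{S'},
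$$
where $u,\theta_1,\dots,\theta_m$ and $\theta\ne\bar\theta$ range over unit vectors. By (10), each is bounded by a function of the first type. Their superlevel sets are obtained from $O(m)$ half-spaces by one of a bounded number of Boolean formulas. These sets therefore have VC dimension at most $Cmd\log(2m)$.

By (11) and $t=\sigma(t)-\sigma(-t)$, the function $g\mathbf 1_{S'}$ is a signed mixture of members of $\mathcal A$ with total weight at most $\mathcal N/h$. Apply Lemma C.1 with $\beta=h/(2A_0^2K)$. It gives a block size $n_0\le(2mLK/\Delta)^Cd\log(2d)$, without the logarithm in the sub-exponential case. With probability at least $3/4$, a block of $n_0$ samples satisfies
$$
P[|g|\mathbf 1_{S'}]\le P_{n_0}|g|+\frac{\mathcal N}{2A_0^2K}\qquad\text{for all teachers and all }\nu .
$$

Split the sample into $N=\lfloor n/n_0\rfloor$ disjoint blocks. By Hoeffding's inequality, at least half of them have this property, except with probability $e^{-N/8}\le\delta$. Those blocks contain at least $n/4$ points. Averaging over them replaces $P_{n_0}|g|$ by at most $4\|g\|_{n,1}$. Proposition A.1 then gives
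$$
\frac{\mathrm{Err}(\nu)}{2A_0^2}\le\frac{\mathcal N}{2A_0}\le\mathrm{gap}+4A_0K\|g\|_{n,1},
$$
which implies (1). ∎

*Proof of Corollary 3.5.* The first part follows from (1) and $\|g\|_{n,1}\le\|g\|_n$. For the second, put $b=\|g\|_n$. The hypothesis gives $b^2/2-b\|\xi\|_n+\lambda\,\mathrm{gap}\le\lambda^2$. Substituting (1),
$$
\frac\lambda A\mathrm{Err}(\nu)\le\lambda^2+b(\|\xi\|_n+A\lambda)-\frac{b^2}2\le\lambda^2+\|\xi\|_n^2+A^2\lambda^2 .
$$
This implies (2). For $M\ge m$ the teacher is a feasible student, so a minimizer of $F$ satisfies $J(\nu_\Theta)\le F(\Theta)\le J(\nu^\circ)$. ∎

*Proof of Proposition 3.7.* For each $j$, let $Z$ be uniform on a small ball in $\theta_j^\perp$ and let $V=\theta_j$. Choose the ball and $\tau\le1$ so that $Z+TV$ ranges over a compact subset of $\Omega$. The variables $\langle u,Z\rangle$, for unit $u\perp\theta_j$, have uniformly bounded densities. So (P1), (P3) and (P4) hold with one finite $L$, for every $X$ within distance one of $Z+TV$.

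Take the corresponding $\varepsilon_0\le1$ from Proposition A.1. Almost surely, finitely many positive multiples of sample points form an $\varepsilon_0$-net of these compact sets. Let $X$ be the net point nearest to $Z+TV$. This gives $(L,K,\varepsilon_0)$-probes in the uniform distribution on the net, where $K$ is the size of the net.

For all large $n$, every interpolant has $g=0$ on the net, by homogeneity. Proposition A.1 then gives $\mathrm{Err}(\nu)\le A_0^2\,\mathrm{gap}$. ∎

### A.5 Proof of Proposition 3.3

Write $\theta=\theta_j$. For parts (a) and (b), it suffices to find dominated segments.

**Lemma A.4.** Let $b\ge1$. Suppose that $\|\langle u,x\rangle\|_{L^4(P)}\le b$ for all unit $u$, and that
$$
P(|\langle\theta,x\rangle|\le s,\ |\langle u,x\rangle|\le t)\le bst\qquad(\text{unit }u\perp\theta,\ 0<s,t\le1/b).\tag{13}
$$
Let $(Z,V,T)$ be as in (P1), and suppose that $X=Z+TV$ has law at most $KP$. Then (P1)–(P4) hold with $\varepsilon=0$, $[u]=1$ and $L=(2Kb/\tau)^C$.

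*Proof.* By the symmetry of $T$,
$$
\mathbb E\langle u,Z\rangle^4+\tfrac{\tau^4}5\mathbb E\langle u,V\rangle^4\le\mathbb E\langle u,X\rangle^4\le Kb^4 .
$$
This gives (P3). For $t\le1/(2b)$ and small $s$, (13) gives
$$
\frac s\tau\Pr\big(|\langle u,Z\rangle|\le t,\ s|\langle u,V\rangle|\le t\big)\le2Kbst .
$$
Letting $s\to0$ gives $\Pr(|\langle u,Z\rangle|\le t)\le2Kbt$, and this bound is trivial for larger $t$. Taking $t=1/(4Kb)$ gives $\mathbb E|\langle u,Z\rangle|\ge1/(8Kb)$. ∎

**(a) Log-concave inputs.** We use Lemma C.2 throughout. It bounds the fourth-moment and sub-exponential norms of the marginals by $C\kappa$.

*The bound (13).* Let $b_1\ge b_2$ be the principal standard deviations of the planar vector $(\langle\theta,x\rangle,\langle u,x\rangle)$. A direction orthogonal to its mean has variance at least $\kappa^{-2}$, so $b_1\ge1/\kappa$. If $b_2\ge1/(2\kappa)$, its density is at most $C\kappa^2$.

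Otherwise, its mean has a component of size at least $1/(2\kappa)$ along the second principal axis. On the disc of radius $1/(4\kappa)$ about the origin, the density is then at most $C(b_1b_2)^{-1}e^{-c/(\kappa b_2)}\le C\kappa^2$. If $b_2=0$, this disc has no mass. So (13) holds with $b=C\kappa^2$.

*Two sections of substantial mass.* Let $t=\langle\theta,x\rangle$ have mean $\bar t$, standard deviation $b_0$ and density $p$. The sign condition and Chebyshev's inequality give $\bar t^{\,2}\le\kappa b_0^2$. Since $\bar t^{\,2}+b_0^2\ge\kappa^{-2}$, we get $b_0\ge\kappa^{-2}$ and $p\le\kappa^2$.

Put $\tau=1/(4\kappa^3)$. Each of the intervals $(\tau,2\kappa^2]$ and $[-2\kappa^2,-\tau)$ has mass at least $1/\kappa-\tau\kappa^2-1/(4\kappa^2)\ge1/(2\kappa)$. Each therefore contains a point where $p\ge\tau$. By log-concavity, $p(\pm\tau)\ge\tau$.

*Transport.* Choose affine coordinates $(t,z)$ on the affine hull of $\operatorname{supp}P$, and let $f(t,z)$ be the log-concave density of $P$. If this hull is a line, omit $z$; no transport is needed. Otherwise, apply Lemma C.3 to
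$$
g_0=f(-\tau,\cdot)/p(-\tau),\qquad g_1=f(\tau,\cdot)/p(\tau),
$$
and let $\mathcal T$ be the resulting map. For $z\sim g_0$, let $X_-,X_+\in\mathbb R^d$ have coordinates $(-\tau,z)$ and $(\tau,\mathcal Tz)$. Set
$$
Z=\frac{X_++X_-}2,\qquad V=\frac{X_+-X_-}{2\tau},
$$
and take $T$ as in (P1).

Given $T=t=(2s-1)\tau$, the point $Z+TV$ has coordinates $(t,z_s)$, where $z_s=(1-s)z+s\mathcal Tz$ has density $g_s$. Almost surely,
$$
g_s(z_s)\le g_0(z)^{1-s}g_1(\mathcal Tz)^s\le\frac{f(-\tau,z)^{1-s}f(\tau,\mathcal Tz)^s}\tau\le\frac{f(t,z_s)}\tau .
$$
Hence $Z+TV$ has law at most $P/(2\tau^2)$, and Lemma A.4 applies.

**(b) Smoothed inputs.** The fourth-moment norms are at most $C\kappa$. Every planar marginal has density at most $1/(2\pi\tau^2)$, so (13) holds with $b=C\kappa^2$.

Condition $x_0$ on $|\langle\theta,x_0\rangle|\le\tau$. Let $Z$ be the projection of $x_0+\tau G$ onto $\theta^\perp$, and let $V=\theta$. Given $x_0$, the coordinate $\langle\theta,x\rangle$ is independent of this projection and has density at least $c/\tau$ on $[-\tau,\tau]$. Therefore $Z+TV$ has law at most $C\kappa P$, and Lemma A.4 applies.

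**(c) Product inputs.** Let $x_0$ have law $P$ conditioned on $|\langle\theta,x_0\rangle|\le4B$. The discarded event has probability at most $1/(16B^2)$. Take $\tau=1$, $V=\theta$ and $Z=x_0-\langle\theta,x_0\rangle\theta$, with $T$ independent of $x_0$. Then
$$
Z+TV=x_0+T'\theta,\qquad T'=T-\langle\theta,x_0\rangle .
$$
The law of $(x_0,T')$ is at most $6B$ times the reference law $P\otimes\mathrm{Unif}[-5B,5B]$.

*Coupling.* Let $P^{(i)}$ be the law of coordinate $i$. For $|s|\le5B$, the measure $(1+s\theta^{(i)}t)P^{(i)}(dt)$ is a probability measure with mean $s\theta^{(i)}$. Its total variation distance from $P^{(i)}$ is at most $5B\mu$. A maximal coupling gives a Markov kernel from $P^{(i)}$ to this measure. Apply these kernels independently to the coordinates of $x_0$, with $s=T'$, and call the result $X'$.

Under the reference law and given $T'=s$, three facts hold.

- The vector $X'-x_0-s\theta$ has independent centered coordinates of variance at most $20B^3\mu$.
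- The vector $X'$ has independent bounded coordinates and mean $s\theta$, so $\|\langle u,X'\rangle\|_{L^4}\le C_B$ for unit $u$.
- The density of $X'$ with respect to $P$ is $\prod_i(1+s\theta^{(i)}x^{(i)})\le e^{s\langle\theta,x\rangle}$.

Passing to the actual law multiplies expectations of nonnegative quantities by at most $6B$.

Let $X=X'$ if $|\langle\theta,X'\rangle|\le2$, and otherwise let $X$ be a fresh sample from $P$. Then the law of $X$ is at most $C_BP$, and (P3) holds. Replacement requires $|\langle\theta,X'-Z-TV\rangle|>1$, which has probability at most $C_B\mu$. Hölder's inequality now gives (P2) with $\varepsilon=C_B\mu^{1/4}$.

*Property (P4).* For unit $u\perp\theta$, we have $\langle u,Z\rangle=\langle u,x_0\rangle$. Under $P$, $\mathbb E\langle u,x\rangle^4\le4B^2$, so Hölder's inequality gives $\mathbb E|\langle u,x\rangle|\ge1/(2B)$. Conditioning loses at most $1/(4B)$.

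Let $u'$ keep only the coordinates of $u$ of size at most $\sqrt\mu$. Then $\|u-u'\|_1\le\mu^{-1/2}$, and so $\max_k|\langle u,\theta_k\rangle|\le\|u'\|+\sqrt\mu$. Conditionally on the other coordinates, the Berry–Esseen theorem applied to $\langle u',x\rangle$ gives
$$
\|u'\|\,P(|\langle u,x\rangle|\le t)\le C(t+B\sqrt\mu).
$$
This proves (P4) with the smaller weight. The marginals of $P$ are sub-Gaussian with constant $CB$, so the logarithm in Theorem 3.4 can be omitted. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Preliminaries

Put $H=3Q^5$, $k_0=\lfloor(\alpha H)^{-2}\rfloor$ and $p=(\alpha/5)^d$. All $O(\cdot)$ constants below are absolute. Every smallness requirement on $\alpha$ follows from $\alpha\le Q^{-C}$.

**Initialization.** The sphere has an $\alpha/2$-net of at most $1/p$ points, so a cap of Euclidean radius $\alpha/2$ has uniform measure at least $p$. Apply Chernoff's bound at each net point. Except with probability $(2/p)e^{-Mp/16}\le\delta$, every cap of radius $\alpha$ contains at least $Mp/4$ initial neurons of each sign. We work on this event.

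**One step.** Define
$$
\varsigma_l=\mathrm{sgn}(a_l),\qquad\mu_l=|a_l|\|w_l\|,\qquad\vartheta_l=\frac{w_l}{\|w_l\|},\qquad\beta_l=\frac{a_l^2}{a_l^2+\|w_l\|^2},
$$
$$
q(\theta)=\frac1n\sum_ie_i\sigma(\langle\theta,x_i\rangle),\qquad\zeta_l=\frac{\varsigma_l}n\sum_ie_ix_i\mathbf 1\{\langle w_l,x_i\rangle\ge0\}+\lambda\vartheta_l .
$$
Let $G_l=\langle\vartheta_l,\zeta_l\rangle=\varsigma_lq(\vartheta_l)+\lambda$, and let $\bar\mu=\sum_l\mu_l$. A prime denotes the next iterate. The updates read
$$
a_l'=a_l\big(1-\alpha(1-\beta_l)G_l\big),\qquad w_l'=\|w_l\|(\vartheta_l-\alpha\beta_l\zeta_l).
$$
Suppose that $\bar\mu\le Q^3$. Then $\|e\|_n\le2Q^4$, the function $q$ is $H$-Lipschitz, and $\|\zeta_l\|\le H$. The signs are preserved, and
$$
\frac{\mu_l'}{\mu_l}=1-\alpha G_l+O(\alpha^2H^2)=\exp\big(-\alpha G_l+O(\alpha^2H^2)\big).\tag{14}
$$

**Total mass.** With $f=f(\cdot;\Theta)$,
$$
\sum_l\mu_lG_l=P_n[(f-y)f]+\lambda\bar\mu\ge-Q^2/4+\lambda\bar\mu .
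$$
Thus (14) gives $\bar\mu'\le(1-\alpha\lambda/2)\bar\mu+\alpha Q^2/4\le Q^3$. Initially $\bar\mu=2$, so $\bar\mu\le Q^3$ at every step.

### B.2 Global Exploration

A subscript $k$ now denotes the iteration. Define
$$
\Phi_k^\varsigma(\theta)=-\alpha\sum_{t<k}\big(\varsigma q_t(\theta)+\lambda\big).
$$

**Lemma B.1.** For all $k\le k_0$, all $\theta\in\mathbb S^{d-1}$ and $\varsigma=\pm1$, we have $\exp\Phi_k^\varsigma(\theta)\le CQ^3/p$. Moreover, $\mu_{l,k}\le\alpha$ for all $l$.

*Proof.* We use induction on $k$, assuming the bound on the masses at all times before $k$. As long as $\|w_l\|\ge1/2$, we have $\beta_l\le\mu_l^2/\|w_l\|^4\le16\alpha^2$. One step then moves $\vartheta_l$ by at most $32\alpha^3H$ and multiplies $\|w_l\|$ by at least $1-16\alpha^3H$. Since $32k_0\alpha^3H\le\alpha$, we obtain
$$
\|w_{l,t}\|\ge1/2,\qquad\|\vartheta_{l,t}-\vartheta_{l,0}\|\le\alpha\qquad(t\le k).
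$$

Let $\theta$ be within distance $\alpha$ of $\vartheta_{l,0}$. Multiply (14) over $t<k$, and use the Lipschitz bound on $q_t$ and $k_0\alpha^2H^2\le1$. This gives
$$
\mu_{l,k}=\frac2M\exp\big(\Phi_k^{\varsigma_l}(\theta)+O(1)\big).\tag{15}
$$
For any $\theta$ and $\varsigma$, sum (15) over the neurons of sign $\varsigma$ that start within $\alpha$ of $\theta$. There are at least $Mp/4$ of them, and their total mass is at most $Q^3$. This proves the first claim. Substituting it into (15) gives $\mu_{l,k}\le CQ^3/(Mp)\le CQ^3\alpha^2\le\alpha$. ∎

*Proof of Theorem 4.1.* It suffices to compare with measures $\nu$ satisfying $J(\nu)\le J(0)$, and these have $\|\nu\|_{\rm TV}\le Q^3$. With $\varsigma=d\nu/d|\nu|$, convexity of the squared loss gives
$$
F(\Theta_k)-J(\nu)\le\sum_l\mu_{l,k}G_{l,k}-\int\big(\varsigma(\theta)q_k(\theta)+\lambda\big)\,d|\nu| .
$$
By (14), $\alpha\sum_l\mu_{l,k}G_{l,k}\le\bar\mu_k-\bar\mu_{k+1}+C\alpha^2H^2Q^3$. Summing over $k<k_0$ and applying Lemma B.1,
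$$
\alpha\sum_{k<k_0}\big(F(\Theta_k)-J(\nu)\big)\le CQ^3+Q^3\log(CQ^3/p).
$$
Since $\alpha k_0\ge1/(2\alpha H^2)$, the average of the summands is at most $CQ^{14}\alpha\log(5/\alpha)\le Q^{-2}\le\lambda^2$. ∎

## Appendix C. Auxiliary Lemmas

Suprema are understood with outer expectations where necessary.

**Lemma C.1.** Suppose that $\|\langle u,x\rangle\|_{L^4(P)}\le L$ for all unit $u$, and put $q_u=1+\langle u,\cdot\rangle^2$. Let $\mathcal A$ be a class of nonnegative functions that contains every $q_u$, with each member bounded by some $q_u$. Suppose that its superlevel sets have VC dimension at most $v$. Let $\beta\in(0,1)$ and
$$
n\ge(2L/\beta)^C\big(v+d\log(2d)\big).
$$
Then, with probability at least $3/4$, every signed mixture $\phi$ of members of $\mathcal A$ with total weight at most one satisfies $P|\phi|\le P_n|\phi|+\beta$. The logarithm can be omitted if $\mathbb E\exp(|\langle u,x\rangle|/L)\le2$ for all unit $u$.

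*Proof.* Set $t=32L^4/\beta$, $b^2=8tL^2/\beta$ and $E=\{\|x\|\le b\sqrt d\}$. Then $P(E^c)\le L^2/b^2$ and $P(q_u-t)_+\le4L^4/t$. Replace each $a\in\mathcal A$ by $\tilde a=\min(a,t)\mathbf 1_E$, and let $\tilde\phi$ be the corresponding mixture. Define
$$
\Gamma_1=\sup_\phi\big|(P_n-P)|\tilde\phi|\big|,\qquad\Gamma_2=\big\|(P_n-P)[xx^\top\mathbf 1_E]\big\|_{\rm op}.
$$
We have $P|\phi|\le P|\tilde\phi|+4L^4/t+tL^2/b^2$. Since $(q_u-t)_+\mathbf 1_E=q_u\mathbf 1_E-\tilde q_u$, we also have
$$
P_n|\tilde\phi|-P_n|\phi|\le\sup_uP_n[(q_u-t)_+\mathbf 1_E]\le4L^4/t+L^2/b^2+\Gamma_1+\Gamma_2 .
$$
Therefore $P|\phi|\le P_n|\phi|+\beta/2+2\Gamma_1+\Gamma_2$.

Symmetrization, contraction and convexity give, with independent random signs $\epsilon_i$,
$$
\mathbb E\Gamma_1\le4\,\mathbb E\sup_{a\in\mathcal A}\Big|\frac1n\sum_i\epsilon_i\tilde a(x_i)\Big|\le Ct\sqrt{v/n}.
$$
The last step uses $\tilde a=\int_0^t\mathbf 1\{a>s\}\mathbf 1_E\,ds$ and the bound $C\sqrt{v/n}$ on the Rademacher complexity of a VC class (Vershynin, 2018, Section 8.3). By Markov's inequality, $\Gamma_1\le\beta/8$ with probability at least $7/8$.

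The matrix Bernstein inequality (Tropp, 2015), with summands of norm at most $b^2d$ and variance at most $b^2dL^2$, gives
$$
\Pr(\Gamma_2>\beta/4)\le2d\exp\big(-cn\beta^2/(b^2L^2d)\big)\le1/8 .
$$

In the sub-exponential case we use Theorem 1 of Adamczak et al. (2011) instead. It applies to $n\ge d$ independent vectors of norm at most $b\sqrt d$ whose marginals have sub-exponential norm at most $L$. It gives $\Gamma_2\le C(L+b)^2\sqrt{d/n}$ with probability at least $1-2e^{-c\sqrt d}$. This suffices when $d$ exceeds an absolute constant, and for smaller $d$ the logarithm is bounded. ∎

The last two lemmas are known results.

**Lemma C.2 (Borell, 1974; Lovász & Vempala, 2007; Kim & Samworth, 2016).** A log-concave distribution has a log-concave density on the affine hull of its support, and its linear images are log-concave. Moreover:

1. A real log-concave variable has $L^4$ norm and sub-exponential norm at most $C$ times its $L^2$ norm.
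2. If its standard deviation is $b>0$, its density is at most $1/b$.
3. A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|z\|}$ at $z$.

**Lemma C.3 (McCann, 1997).** Let $g_0,g_1$ be probability densities on $\mathbb R^k$. There is a map $\mathcal T$, the gradient of a convex function, that pushes $g_0$ to $g_1$. For $s\in(0,1)$, the image of $g_0$ under $z\mapsto z_s=(1-s)z+s\mathcal Tz$ has a density $g_s$, and for $g_0$-almost every $z$,
$$
g_s(z_s)\le g_0(z)^{1-s}g_1(\mathcal Tz)^s .
$$

This inequality is McCann's almost-everywhere Jacobian identity combined with $\det((1-s)I+sH)\ge(\det H)^s$ for $H\succeq0$.
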